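# Warm Start Beats Retraining in Active Learning: Tight Rates for the Final Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner can refit its model by retraining from scratch or by continuing from its current parameters. We show that this choice changes the rate at which the final model generalizes. We study smooth convex losses in arbitrary dimension, which include linearized neural networks. Queries and pseudo-labels may depend on the whole history, provided that each stored loss is unbiased. We determine the worst-case excess risk of three standard training routines after $T$ rounds. Warm-started gradient descent attains $\Theta(T^{-1/2})$. Retraining with weight decay attains $\Theta(\sqrt{\log T/T})$. Retraining with early stopping attains only $\Theta(T^{-2/5})$. On independent data all three have rate $T^{-1/2}$, so the separation is caused by adaptivity alone. The upper bounds contain no input dimension, effective dimension or number of classes.

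## 1 Introduction

Active learning alternates between collecting labels and refitting a model to everything collected so far. Refitting can start from the initial parameters (retraining) or from the current ones (warm start). Warm start is cheaper, but it is often regarded as a shortcut that costs accuracy [3].

The neural active learner of Wang et al. [26] retrains its network. Ban et al. [4] changed this design in three ways. They measured the population loss of the latest model, stored a pseudo-label whenever no query was made, and replaced retraining by one warm-started mini-batch step per round.

Their work leaves three questions open. First, the model they analyze is a uniformly drawn earlier iterate, so their guarantee says nothing about the last one. Second, their Lemma 7.9 bounds the loss on a random stored example and then treats that example as the incoming one. The dependence between the model and its own training set is therefore not controlled. Third, their case for warm start is computational, and does not tell us which routine generalizes better.

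These questions share one obstacle. The standard dimension-free tool for algorithms that reuse data is stability, which replaces one example by an independent copy. In active learning, replacing one example can change every later query and pseudo-label. We show that this obstacle is real, and we measure its cost exactly.

### 1.1 Main contributions

The table gives the worst-case excess population loss of the final model, with each routine tuned optimally. The last column is new, and every entry is tight up to constants.

| Training routine | Independent data | Adaptive, unbiased data |
|---|---|---|
| Warm-started gradient descent | $T^{-1/2}$ | $T^{-1/2}$ |
| Retraining with weight decay | $T^{-1/2}$ | $\sqrt{\log T/T}$ |
| Retraining with early stopping | $T^{-1/2}$ | $T^{-2/5}$ |

(1) The last iterate of warm start is minimax optimal under every query rule and every pseudo-labeler, with no logarithmic loss. Mini-batches of size $\sqrt T$ suffice (Theorem 4.1).

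(2) Retraining with early stopping is polynomially worse, although the algorithm is uniformly stable and the data are exactly unbiased. One round of adaptivity is enough to cause this (Theorem 4.2).

(3) Weight decay reduces the loss to a factor $\sqrt{\log T}$, and no further (Theorem 4.3). Early stopping and weight decay have the same worst-case rate on independent data, but not on adaptive data.

### 1.2 Related Work

Guarantees for risk minimization on adaptively collected data use a finite class [6], an entropy bound [7], or sequential uniform convergence [21]. Uniform convergence fails for general convex losses in high dimension [13, 23]. Stability replaces it for independent data [8, 14, 23] and mixing data [17], but an active learner's history need not mix. For independent data and smooth losses, a broad family of data-independent batch schedules has the same worst-case generalization error [20]. The known separations between one-pass and data-reusing gradient methods on convex losses use nonsmoothness [2, 16, 25].

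One-pass methods tolerate adaptivity because they use each example once, and their last iterate can be optimal [10]. The follow-up [5] to [4] also uses one-pass updates and returns a random iterate. Our subject is routines that revisit their data.

Several ingredients come from earlier work. The correction of pseudo-labels is the doubly robust estimator [11], used for active inference in [27]. Lemma 6.1 resembles energy arguments for momentum methods [22]. The logarithm in Theorem 4.3 parallels the one for the last iterate of SGD [15, 24]. Lemma 7.2 uses Ekeland's penalty [12]. The lower bounds use Feldman's idea [13] of nearly orthogonal directions that a sample fails to penalize.

Sections 2 and 3 give the model and the routines. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Definition

Pairs $(x_t,y_t)$, $t\in[T]$, are drawn i.i.d. from an unknown distribution $\mathcal D$. The learner sees $x_t$ and decides whether to query $y_t$. A model $w\in\mathbb R^p$ has loss and population loss
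$$\ell(w;x,y)=\varphi(w;x)-\langle w,\psi(x,y)\rangle,\qquad F(w)=\mathbb E_{\mathcal D}\,\ell(w;x,y),$$
where $\varphi(\cdot;x)$ is convex and smooth. For example, let $\psi(x,y)$ be the gradient at initialization of a network's score for class $y$. Then $\varphi(w;x)=\log\sum_y e^{\langle w,\psi(x,y)\rangle}$ gives the cross-entropy of the linearized network.

Let $w^*$ minimize $F$, and let $\hat w_t$ be the model held after round $t$, with $\hat w_0=0$. We use the two metrics of [4], applied to the training loss in place of the 0-1 loss.

**Definition 2.1 (Latest Population Regret).** $R_T=\mathbb E F(\hat w_T)-F(w^*)$.

**Definition 2.2 (Cumulative Population Regret).** $\mathbf R_T=\sum_{t=0}^{T-1}R_t$.

**Remark 2.1.** A uniformly drawn earlier model has excess loss $\mathbf R_T/T$. Here $\hat w_T$ is always the actual output of the training routine, with no averaging or random selection.

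## 3 Algorithms

**Algorithm 1 (active learning with corrected pseudo-labels).** For $t=1,\dots,T$:

1. Observe $x_t$. Using $x_t$ and the history in any way, choose a pseudo-label $\hat y_t$ and a query probability $q_t\in(0,1]$.
2. Draw $I_t\sim\mathrm{Bernoulli}(q_t)$, and query $y_t$ if $I_t=1$.
3. Store the loss
$$f_t(w)=\varphi(w;x_t)-\Big\langle w,\ \psi(x_t,\hat y_t)+\frac{I_t}{q_t}\big(\psi(x_t,y_t)-\psi(x_t,\hat y_t)\big)\Big\rangle.$$
4. Compute $\hat w_t$ by one of the routines below.

As in [4], an unqueried round is stored with its pseudo-label. The correction on queried rounds makes $f_t$ conditionally unbiased for $F$. Write $G_t=\sum_{i\le t}f_i$.

*Warm start.* Let $w_1=0$. In round $t$, independently draw a uniform subset $B_t\subset[t]$ of size $\min\{b,t\}$, and set
$$\hat w_t=w_{t+1}=w_t-\eta\Big(\frac1{|B_t|}\sum_{i\in B_t}\nabla f_i(w_t)+\xi_t\Big).$$
Here $\xi_t$ is an arbitrary gradient error with $\|\xi_t\|\le\xi$. For $\xi=0$ this is the update in Algorithm 2 of [4], without its final random choice of an iterate.

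*Retraining with early stopping.* Start from $0$ and run gradient descent on $G_t/t$, using a finite sequence of step sizes fixed in advance. Return the last point.

*Retraining with weight decay.* Return the minimizer of $G_t/t+\frac\lambda2\|w\|^2$.

## 4 Regret Analysis

Let $\mathcal F_t$ be the history up to the end of round $t$. The upper bounds use only the following properties of the stored losses.

**Assumption 4.1.** Each $f_t$ is $\mathcal F_t$-measurable, convex and $\beta$-smooth. With $Z_t=\sup_w\|\nabla f_t(w)-\nabla F(w)\|$,
$$\mathbb E[f_t(w)\mid\mathcal F_{t-1}]=F(w)\ \text{ for all }w,\qquad \mathbb E[Z_t^2\mid\mathcal F_{t-1}]\le\sigma^2 .$$
The function $F$ has a minimizer $w^*$ with $\|w^*\|\le\nu$.

This also covers plain importance weighting of smooth convex Lipschitz losses, with query probabilities bounded below. Let $\mathcal S$ be the class of streams, in all finite dimensions, that satisfy the assumption with $\beta=\sigma=\nu=1$. Throughout, $c$ and $C$ are positive absolute constants.

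**Theorem 4.1 (warm start).** Under Assumption 4.1, for $T\ge2$ and $0<\eta\le1/(2\beta)$,
$$\max\Big\{R_T,\frac{\mathbf R_T}{T}\Big\}\le C\Big(\frac{\nu^2}{\eta T}+\eta\sigma^2\Big)+2\beta\eta^2T\Big(\frac{\sigma^2}{b}+T\xi^2\Big).$$
In particular, if $\eta=1/(2\sqrt T)$, $b\ge\sqrt T$ and $\xi\le T^{-3/4}$, then $R_T\le C/\sqrt T$ on $\mathcal S$.

No algorithm beats $T^{-1/2}$, even on independent streams [18].

**Theorem 4.2 (early stopping).** Let $T\ge C$.

(a) With $2\lceil T^{2/5}\rceil$ steps of size $1$, we have $R_T\le CT^{-2/5}$ on $\mathcal S$.

(b) For every finite sequence of step sizes in $(0,1]$, some stream in $\mathcal S$ has $R_T\ge cT^{-2/5}$. If the step sizes sum to $H\in[T^{2/5},T^{3/5}]$, the bound improves to $c(H/T)^{2/3}$.

**Theorem 4.3 (weight decay).**

(a) Under Assumption 4.1, for every $\lambda>0$,
$$R_T\le\lambda\nu^2+\frac{\sigma^2(1+\log T)}{\lambda T}+\frac{\beta\sigma^2}{(\lambda T)^2}.$$
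With $\lambda=\sqrt{\log T/T}$ and $T\ge2$, this is at most $C\sqrt{\log T/T}$ on $\mathcal S$.

(b) For $T\ge C$ and every $\lambda>0$, some stream in $\mathcal S$ has $R_T\ge c\sqrt{\log T/T}$.

All the hard streams are generated by Algorithm 1 with $q_t\equiv1/2$. Their dimension is $O(T)$ in Theorem 4.2 and $O(T\log T)$ in Theorem 4.3.

**Comparison with independent data.** For i.i.d. losses in $\mathcal S$, replacing $f_i$ by an independent copy $f_i'$ moves the early-stopped model by at most $(Z_i+Z_i')H/T$. Since $f_i-F$ is $Z_i$-Lipschitz, the usual stability argument [14] gives $R_T\le 1/(2H)+2H/T$. The same holds for weight decay with $H=1/\lambda$ [8, 23]. So $H=\sqrt T$ gives the rate $T^{-1/2}$. By Theorem 4.2, early stopping with this same tuning can have regret of order $T^{-1/3}$ on adaptive data.

**Remark 4.1 (why the routines differ).** The newest examples can depend on almost the whole sample. Their noise can therefore point in a direction that the sample does not penalize but the population does. Retraining gives these examples full weight. Warm start gives example $i$ total weight about $\eta\log(T/i)$, which is smallest for the newest ones. It also behaves like a momentum method, which prevents a late rise in the population loss (Lemma 6.1).

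**Remark 4.2 (labels and width).** For cross-entropy with $\|\psi\|\le1$, we have $\beta=1$ and $Z_t\le4+2|I_t/q_t-1|\,\mathbb 1\{\hat y_t\ne y_t\}$. Suppose that, given the history, each pseudo-label is wrong with probability at most $\epsilon$. Then $q_t\equiv\epsilon$ gives $\sigma^2\le40$, so $\epsilon T$ expected queries achieve the fully supervised worst-case rate. The error $\xi$ lets one run a finite network in place of its linearization. Bounds on this error that vanish with the width are given in [1, 9].

**Remark 4.3 (scope of the lower bounds).** The lower bounds are worst-case statements over $\mathcal S$. The hard stream depends on the tuning, and uses a large label space and a specially chosen pseudo-labeler. We do not claim a separation for every loss. For losses of a few scalar outputs, uniform convergence is available.

## 5 Conclusion

On adaptively collected data, unbiasedness and stability together do not guarantee the generalization rate known for independent data. Warm start keeps the optimal rate, weight decay loses a factor $\sqrt{\log T}$, and early stopping loses a factor $T^{1/10}$. We leave open whether the last warm-started iterate is optimal for batches smaller than $\sqrt T$. We also leave open whether bounded importance weights alone, without pseudo-labels, can separate the routines.

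# Appendix

Section 6 proves Theorem 4.1, Section 7 proves Theorems 4.2 and 4.3, and Section 8 collects standard facts. We subtract $f_t(w^*)$ from each $f_t$, so that $F\ge F(w^*)=0$. We write $M_n=G_n-nF$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## 6 Proof of Theorem 4.1

### 6.1 Proof of the theorem

On the losses that the learner actually stores, define the exact full-batch run
$$\bar w_1=0,\qquad \bar w_{t+1}=\bar w_t-\frac\eta t\nabla G_t(\bar w_t),\qquad e_t=\mathbb EF(\bar w_t).$$
By Lemmas 6.1 and 6.2, both $e_{T+1}$ and $\frac1T\sum_{t\le T}e_t$ are at most $C(\nu^2/(\eta T)+\eta\sigma^2)$.

Condition on everything before $B_t$ is drawn. The mini-batch gradient has mean $\nabla G_t(w_t)/t$ and variance at most $\frac1{bt}\sum_{i\le t}Z_i^2$. This bound has expectation at most $\sigma^2/b$. The full-batch step is nonexpansive by Lemma 8.1(a). Hence $D_t=\|w_t-\bar w_t\|_{L^2}$ satisfies
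$$D_{t+1}\le\sqrt{D_t^2+\eta^2\sigma^2/b}+\eta\xi.$$
By induction, $D_{t+1}\le\eta\sigma\sqrt{t/b}+\eta\xi t$. Lemma 8.1(b) gives $\mathbb EF(w_t)\le2e_t+\beta D_t^2$, and the theorem follows. ∎

### 6.2 Main Lemmas

The first lemma bounds the latest regret by the cumulative regret. The gradient of the stored losses plays the role of momentum.

**Lemma 6.1.** $(T-1)e_{T+1}\le2\sum_{t=1}^Te_t+\eta\sigma^2T/2$.

*Proof.* Set $f_{T+1}=F$, $p_0=0$ and $p_t=\nabla G_t(\bar w_t)$. Fix $t\in[T]$, and let $r=p_t-\nabla G_t(\bar w_{t+1})$ and $g=\nabla F(\bar w_{t+1})$.

The function $G_t$ is $t\beta$-smooth and $\bar w_t-\bar w_{t+1}=\eta p_t/t$. So Lemma 8.1(a) gives $\langle r,p_t\rangle\ge\|r\|^2/(\eta\beta)\ge\|r\|^2$. Therefore
$$\|p_t-r+g\|^2\le\|p_t\|^2-\|r\|^2+2\langle p_t-r,g\rangle+\|g\|^2\le\|p_t\|^2+2\langle p_t,g\rangle+2\|g\|^2.$$
By convexity, $\eta\langle p_t,g\rangle\le t(F(\bar w_t)-F(\bar w_{t+1}))$. By Lemma 8.1(b), $\eta\|g\|^2\le F(\bar w_{t+1})$.

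Now $p_{t+1}=(p_t-r+g)+\nabla(f_{t+1}-F)(\bar w_{t+1})$. The first term is $\mathcal F_t$-measurable and the second is conditionally centered. Thus
$$\frac\eta2\mathbb E\|p_{t+1}\|^2-\frac\eta2\mathbb E\|p_t\|^2\le t(e_t-e_{t+1})+e_{t+1}+\frac{\eta\sigma^2}2.$$
This also holds for $t=0$, with the first term on the right read as zero. For $t=T$ the noise term is absent. Sum over $0\le t\le T$ and use $\sum_{t=1}^Tt(e_t-e_{t+1})=\sum_{t=1}^Te_t-Te_{T+1}$. ∎

The second lemma connects the run to population gradient descent through a chain of auxiliary runs. Each run replaces a larger fraction of the newest losses by $F$, and gives $F$ slightly less weight.

**Lemma 6.2.** $\sum_{t=1}^Te_t\le C(\nu^2/\eta+\eta\sigma^2T)$.

*Proof.* Let $\alpha_*=2^{-\lceil\log_2T\rceil}$, so that $1/(2T)<\alpha_*\le1/T$. The levels are $\alpha\in\{0,\alpha_*,2\alpha_*,4\alpha_*,\dots,1\}$. Put $n_0(t)=t-1$, and $n_\alpha(t)=\lfloor(1-\alpha)t\rfloor$ for $\alpha>0$. Define
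$$\Phi_t^\alpha=\Big(1-\frac\alpha2\Big)F+\frac{M_{n_\alpha(t)}}t,\qquad u_1^\alpha=0,\qquad u^\alpha_{t+1}=u^\alpha_t-\eta\nabla\Phi_t^\alpha(u_t^\alpha),$$
and let $S_\alpha=\sum_{t\le T}\mathbb EF(u^\alpha_t)$. Each $\Phi^\alpha_t$ combines $F$ and the $f_i$ with nonnegative weights of total at most one, so it is convex and $\beta$-smooth. The point $u^\alpha_t$ is $\mathcal F_{n_\alpha(t)}$-measurable.

*Step 1: the ends of the chain.* The run $u^1$ is gradient descent on $F$ with step $\eta/2$. Convexity and Lemma 8.1(b) give
$$\|u^1_{t+1}-w^*\|^2\le\|u^1_t-w^*\|^2-\tfrac34\eta F(u^1_t),$$
so $S_1\le2\nu^2/\eta$.

The run $\bar w$ follows the recursion of $u^0$, plus the conditionally centered term $-\frac\eta t\nabla(f_t-F)(\bar w_t)$. By nonexpansiveness, $\mathbb E\|\bar w_t-u_t^0\|^2\le\eta^2\sigma^2\sum_jj^{-2}\le2\eta^2\sigma^2$. Lemma 8.1(b) then gives
$$\sum_{t\le T}e_t\le2S_0+\eta\sigma^2T.\tag{6.1}$$

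*Step 2: consecutive levels.* Let $\alpha<\alpha'$ be consecutive levels. Write $d=(\alpha'-\alpha)/2$, $u=u^\alpha$, $v=u^{\alpha'}$ and $\delta_t=u_t-v_t$.

The function $\Gamma_t=\Phi^\alpha_t-dF$ is convex and $\beta$-smooth. For $\alpha>0$ this follows from $d=\alpha/2$ and $n_\alpha(t)/t\le1-\alpha$. For $\alpha=0$ we have $n_{\alpha_*}(t)=t-1$, so $\Gamma_t=\Phi_t^{\alpha_*}$. Let
$$\Delta_t=\nabla\Gamma_t(u_t)-\nabla\Gamma_t(v_t),\qquad\zeta_t=\frac1t\nabla\big(M_{n_\alpha(t)}-M_{n_{\alpha'}(t)}\big)(v_t).$$
Then $\delta_{t+1}=\delta_t-\eta(\Delta_t+d\nabla F(u_t)+\zeta_t)$, and so
$$\|\delta_{t+1}\|^2\le\|\delta_t\|^2-2\eta\langle\Delta_t+d\nabla F(u_t)+\zeta_t,\delta_t\rangle+3\eta^2\big(\|\Delta_t\|^2+d^2\|\nabla F(u_t)\|^2+\|\zeta_t\|^2\big).$$
By Lemma 8.1(a) and $\eta\beta\le1/2$, the two terms involving $\Delta_t$ have nonpositive sum. Also $\langle\nabla F(u_t),\delta_t\rangle\ge F(u_t)-F(v_t)$ and $\eta\|\nabla F(u_t)\|^2\le F(u_t)$. Take expectations, sum over $t$, use $\delta_1=0$ and divide by $2\eta d$:
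$$\Big(1-\frac{3d}2\Big)S_\alpha\le S_{\alpha'}+E_\alpha,\qquad E_\alpha=\frac1d\sum_{t\le T}\Big(|\mathbb E\langle\zeta_t,\delta_t\rangle|+\frac{3\eta}2\mathbb E\|\zeta_t\|^2\Big).\tag{6.2}$$

*Step 3: the noise terms.* For $\alpha=0$ we have $\zeta_t=0$, so $E_0=0$. Let $\alpha>0$ and fix $t$. Put $n=n_{2\alpha}(t)$ and $m=t-n=\lceil2\alpha t\rceil$. By Lemma 8.2, $\mathbb E[\zeta_t\mid\mathcal F_n]=0$ and $\|\zeta_t\|_{L^2}\le\sigma\sqrt m/t$.

Let $\tilde u$ follow the recursion of $u$ with $M_{n_\alpha(j)}$ replaced by $M_{\min\{n_\alpha(j),n\}}$ at every step $j$. This whole run is $\mathcal F_n$-measurable. Nonexpansiveness and Lemma 8.2 give
$$\|u_t-\tilde u_t\|_{L^2}\le\sum_{n<j<t}\frac{\eta\sigma\sqrt{j-n}}j\le\frac{\eta\sigma m}t\sum_{n<j<t}\frac1{\sqrt{j-n}}\le\frac{2\eta\sigma m^{3/2}}t,$$
where we used $(j-n)/j\le m/t$. Since $\tilde u_t-v_t$ is $\mathcal F_n$-measurable,
$$|\mathbb E\langle\zeta_t,\delta_t\rangle|=|\mathbb E\langle\zeta_t,u_t-\tilde u_t\rangle|\le2\eta\sigma^2m^2/t^2.$$
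Using $m\ge1$ and $m^2/t^2\le8\alpha^2+2/t^2$, we obtain $E_\alpha\le4\eta\sigma^2(16\alpha T+8/\alpha)$.

*Step 4: summing the chain.* The positive levels are geometric and $1/\alpha_*<2T$, so $\sum_\alpha E_\alpha\le192\eta\sigma^2T$. The values $d$ sum to $1/2$, so any product of the factors $1-3d/2$ over distinct levels is at least $1/4$. Iterating (6.2) gives $S_0\le4(S_1+192\eta\sigma^2T)$. Combine this with (6.1). ∎

## 7 Proofs of Theorems 4.2 and 4.3

Let $\Theta_n=G_n+(T-n)F$ be the training objective with all losses after round $n$ replaced by $F$. For $r>0$, let $\mathrm{hub}_r(x)$ equal $x^2/2$ on $[0,r]$ and $rx-r^2/2$ beyond. Note that $\mathrm{hub}_r(x)\ge rx/2$ for $x\ge r$.

Every hard stream has the form
$$f_t(w)=\varphi(w;x_t)-\varepsilon_t\langle w,\psi_t\rangle,\tag{7.1}$$
where $\psi_t$ is determined by the past and the $\varepsilon_t$ are independent uniform signs. Algorithm 1 produces (7.1) as follows. The true label always has feature vector $0$, the pseudo-label has feature vector $\psi_t$, and $q_t=1/2$. Then $\varepsilon_t=1-2I_t$ and $F=\mathbb E_x\varphi(\cdot;x)$.

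### 7.1 Proof of Theorem 4.2

Part (a) is Lemma 7.2. For part (b), let $H$ be the sum of the step sizes. Lemma 7.3 covers $T^{2/5}\le H\le T^{3/5}$, where $(H/T)^{2/3}\ge T^{-2/5}$.

If $H<T^{2/5}$, take $f_t=F=\mathrm{hub}_r(|w-1|)$ on $\mathbb R$, with $r=T^{-2/5}/2$. The output is at most $rH\le1/2$, so $R_T\ge r/4$.

If $H>T^{3/5}$, take
$$f_t(w)=\mathrm{hub}_r(|w|)-\varepsilon_tw,\qquad r=1/(4\sqrt T).\tag{7.2}$$
By Lemma 8.3(c), with probability at least $c$ the average sign is at least $3r$. On this event, $G_T/T$ has derivative at most $-2r$ everywhere. The output is then at least $2rH$, and its population loss is at least $r^2H\ge T^{-2/5}/16$. ∎

### 7.2 Proof of Theorem 4.3

(a) Let $\Lambda=\lambda T$ and $P=\frac\Lambda2\|\cdot\|^2$. Let $z_n$ minimize $\Theta_n+P$, so that $\hat w_T=z_T$. In the notation of Lemma 7.1, $\Psi_0(P)\le P(w^*)/T\le\lambda\nu^2/2$. Applying that lemma one round at a time gives
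$$\mathbb EF(z_{T-1})\le\mathbb E\Psi_{T-1}(P)\le\frac{\lambda\nu^2}2+\frac{\sigma^2}{2\Lambda}\sum_{j=1}^{T-1}\frac1j.$$
By strong convexity, $\|z_T-z_{T-1}\|\le\|\nabla(f_T-F)(z_{T-1})\|/\Lambda$. Lemma 8.1(b) completes the bound.

(b) Put $\lambda_0=\sqrt{\log T/T}$. If $T^{-2/3}\le\lambda\le\lambda_0$, Lemma 7.4 gives $R_T\ge c\log T/(\lambda T)\ge c\lambda_0$.

If $\lambda>\lambda_0$, take $f_t=F=\frac{\lambda_0}2(w-1)^2$. The output is at most $1/2$, so $R_T\ge\lambda_0/8$.

If $\lambda<T^{-2/3}$, use (7.2). On the same event as before, the output is at least $2r/\lambda$. Its population loss is at least $r^2/\lambda\ge T^{-1/3}/16$. ∎

### 7.3 Main Lemmas

For $n<T$ and a strongly convex penalty $P:\mathbb R^p\to\mathbb R$, define
$$\Psi_n(P)=\frac{\min(\Theta_n+P)-\min(G_n+P)}{T-n}.$$

**Lemma 7.1.** (i) If $z$ minimizes $\Theta_n+P$, then $F(z)\le\Psi_n(P)$.

(ii) If $P$ is $\mathcal F_n$-measurable and $\Lambda$-strongly convex, and $n<n'<T$, then
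$$\mathbb E[\Psi_{n'}(P)\mid\mathcal F_n]\le\Psi_n(P)+\frac{\sigma^2(n'-n)}{2\Lambda(T-n')}.$$

*Proof.* (i) We have $\min(\Theta_n+P)=(G_n+P)(z)+(T-n)F(z)\ge\min(G_n+P)+(T-n)F(z)$.

(ii) Put $s=T-n$ and $m=n'-n$. The function $V(a)=\min(G_n+P+aF)$, $a\ge0$, is a minimum of affine functions of $a$, so it is concave. Evaluating $\Theta_{n'}+P$ at the minimizer of $\Theta_n+P$ gives
$$\mathbb E[\min(\Theta_{n'}+P)\mid\mathcal F_n]\le V(s).$$

Let $z$ attain $V(m)$. The function $G_{n'}+P$ is $\Lambda$-strongly convex and has the subgradient $g=\nabla(M_{n'}-M_n)(z)$ at $z$. Its minimum is therefore at least $(G_{n'}+P)(z)-\|g\|^2/(2\Lambda)$. Since $z$ is $\mathcal F_n$-measurable, Lemma 8.2 gives
$$\mathbb E[\min(G_{n'}+P)\mid\mathcal F_n]\ge V(m)-\sigma^2m/(2\Lambda).$$
Finally, concavity gives $\frac{V(s)-V(m)}{s-m}\le\frac{V(s)-V(0)}s=\Psi_n(P)$. ∎

An early-stopped model is only approximately stationary. To apply Lemma 7.1, we make it an exact minimizer by adding a norm penalty centered at the model itself.

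**Lemma 7.2.** With $J=2\lceil T^{2/5}\rceil$ steps of size $1$, we have $R_T\le CT^{-2/5}$ on $\mathcal S$.

*Proof.* Let $\Lambda=T/J$, which has order $T^{3/5}$. Let $z_n$ be the result of $J$ steps on $\Theta_n/T$, so that $\hat w_T=z_T$. The whole run leading to $z_n$ is $\mathcal F_n$-measurable. Nonexpansiveness and Lemma 8.2 give
$$\|z_{n'}-z_n\|_{L^2}\le\sqrt{n'-n}\,/\Lambda\qquad(n\le n').\tag{7.3}$$
Put $Q=\frac\Lambda2\|\cdot-w^*\|^2$ and $N_n=\nabla\Theta_n(w^*)=\nabla M_n(w^*)$. Lemma 8.1(c), with $z=w^*$, gives
$$\|\nabla(\Theta_n+Q)(z_n)\|\le3\Lambda+3\|N_n\|.\tag{7.4}$$

Let $s_l=\lfloor T/2^l\rfloor$ and $n_l=T-s_l$. Let $L$ be the largest index with $s_L\ge T^{4/5}$. Then $s_L\le3T^{4/5}$, and $n_l-n_{l-1}\le2s_l$ for $1\le l\le L$. Define
$$\kappa_l=3\Lambda+3\sum_{j=1}^l\|N_{n_j}-N_{n_{j-1}}\|,\qquad P_l=Q+\kappa_l\|\cdot-z_{n_l}\|.$$
The penalty $P_l$ is $\mathcal F_{n_l}$-measurable. By (7.4), $z_{n_l}$ minimizes $\Theta_{n_l}+P_l$. Lemma 8.2 gives
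$$\mathbb E(\kappa_l-\kappa_{l-1})^2\le18s_l,\qquad\|\kappa_l\|_{L^2}\le3\Lambda+C\sqrt T\le C\Lambda.$$
We pass from $\mathbb E\Psi_{n_{l-1}}(P_{l-1})$ to $\mathbb E\Psi_{n_l}(P_l)$ in three moves.

1. *Advance time to $n_l$.* By Lemma 7.1(ii), this costs at most $1/\Lambda$.

2. *Move the center.* Replace $P_{l-1}$ by $P'=Q+\kappa_{l-1}\|\cdot-z_{n_l}\|$. Each of the two minima changes by at most $\kappa_{l-1}\|z_{n_l}-z_{n_{l-1}}\|$. By (7.3) and Cauchy–Schwarz, this costs at most $C/\sqrt{s_l}$.

3. *Raise the weight to $\kappa_l$.* The subtracted minimum can only increase. By (7.4), $\Theta_{n_l}+P'$ has a subgradient at $z_{n_l}$ of norm at most $\kappa_l-\kappa_{l-1}$. The penalties $P'$ and $P_l$ agree at that point. So the first minimum increases by at most $(\kappa_l-\kappa_{l-1})^2/(2\Lambda)$, and this move costs at most $9/\Lambda$.

Since $P_0\ge0$ and $\|z_0-w^*\|\le1$, we have $\Psi_0(P_0)\le P_0(w^*)/T\le3/J$. Summing the costs and using Lemma 7.1(i),
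$$\mathbb EF(z_{n_L})\le\frac3J+\frac{10L}\Lambda+\frac C{\sqrt{s_L}}\le CT^{-2/5}.$$
Finally, Lemma 8.1(b) and (7.3) give $\mathbb EF(z_T)\le2\,\mathbb EF(z_{n_L})+s_L/\Lambda^2\le CT^{-2/5}$. ∎

In the two lower bounds, instances are uniform on $[2T]$. For $A\subset[2T]$, let $\mathbf c_A\in\mathbb R^{24T}$ be the unit vectors of Lemma 8.3(b).

In the first construction, the last few examples push the model in a direction that no earlier example penalizes. A second coordinate acts as a clock, and switches the penalty on only near the end of training.

**Lemma 7.3.** Let $T\ge C$, and let $\eta_0,\dots,\eta_{J-1}\in(0,1]$ have sum $H\in[T^{2/5},T^{3/5}]$. For early stopping, some stream in $\mathcal S$ has $R_T\ge c(H/T)^{2/3}$.

*Proof.* **Construction.** Set
$$s=\Big\lfloor\tfrac12(T/H)^{4/3}\Big\rfloor,\qquad\rho=\frac{H\sqrt s}{4T},\qquad v=\frac1{4H},\qquad\tau=\frac14+\rho.$$
For large $T$ we have $C\le s<T$ and
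$$\tfrac18(H/T)^{1/3}\le\rho\le\tfrac14,\qquad\rho\ge2v,\qquad sH\rho/T\le\tfrac18.\tag{7.5}$$
Write $w=(a,u)\in\mathbb R\times\mathbb R^{24T}$, and define
$$K_x=\{(a,u):\ |\langle\mathbf c_A,u\rangle|\le\tau-a\ \text{ for all }A\not\ni x\},$$
$$\varphi(w;x)=\tfrac12\mathrm{hub}_{2v}(|a-\tau|)+\tfrac12\mathrm{hub}_\rho(\mathrm{dist}(w,K_x)).$$
Let $S=\{x_1,\dots,x_{T-s}\}$. In (7.1), take $\psi_t=0$ for $t\le T-s$, and $\psi_t=(0,\mathbf c_S/2)$ afterwards.

By Lemma 8.3(a), each $f_t$ is convex and $1$-smooth, and $Z_t\le\rho+1/2\le1$. The function $F$ is nonnegative and vanishes at $(\tau,0)$. So the stream lies in $\mathcal S$.

Let $N$ be the sum of the last $s$ signs, and put $\mu=N/(2T)$. By Lemma 8.3(c), with probability at least $c$,
$$\tfrac32\rho\le\mu H\le2\rho.$$
We work on this event. Let $\pi\le s/T$ be the fraction of rounds with $x_t\notin S$.

**Geometry.** Consider $w=(a,r\mathbf c_S)$ with $a\le1/4$ and $0\le r\le2\rho$. Put $y=r+a-\tau$, so that $y\le\rho$.

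- If $x\in S$, every $A\not\ni x$ differs from $S$. Then $|\langle\mathbf c_A,r\mathbf c_S\rangle|\le\rho\le\tau-a$, so $w\in K_x$.
- If $x\notin S$ and $y\le0$, then again $w\in K_x$.
- If $x\notin S$ and $y>0$, then $K_x$ lies in the halfspace $a+\langle\mathbf c_S,u\rangle\le\tau$. The projection of $w$ onto that halfspace is $w-\frac y2(1,\mathbf c_S)$, which belongs to $K_x$. So the second term of $\varphi$ has value $y^2/8$ and gradient $\frac y4(1,\mathbf c_S)$.

Since $\tau-a\ge\rho\ge2v$, the first term of $\varphi$ has derivative $-v$ in $a$.

**Trajectory.** Let $H_j=\sum_{i<j}\eta_i$. By induction, the iterates are $(a_j,r_j\mathbf c_S)$ with $a_j\le vH_j$ and $0\le r_j\le\mu H_j$. With $y_j=r_j+a_j-\tau$, they satisfy
$$a_{j+1}=a_j+\eta_j\big(v-\tfrac\pi4(y_j)_+\big),\qquad r_{j+1}=r_j+\eta_j\big(\mu-\tfrac\pi4(y_j)_+\big).$$
The bound $r_{j+1}\ge0$ holds because $(y_j)_+\le r_j$.

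Next,
$$y_j\le(v+\mu)H_j-\tau\le\rho-v(H-H_j).$$
So $y_j>0$ only if $H-H_j<4H\rho$, and the step sizes of these steps sum to at most $4H\rho$. Adding the two recursions and using (7.5),
$$y_J\ge(\mu H-\rho)-\frac\pi2\cdot\rho\cdot4H\rho\ge\frac\rho2-\frac\rho4=\frac\rho4.$$
A new instance lies outside $S$ with probability at least $1/2$. Hence $F(\hat w_T)\ge\frac12\cdot\frac{y_J^2}8\ge\rho^2/256$ on our event, and (7.5) gives the claim. ∎

**Lemma 7.4.** Let $T\ge C$ and $T^{-2/3}\le\lambda\le\sqrt{\log T/T}$. For weight decay, some stream in $\mathcal S$ has $R_T\ge c\log T/(\lambda T)$.

*Proof.* Put $\Lambda=\lambda T$. Let $s$ range over the powers of two in $[T^{2/3},T/2]$. There are at least $c\log T$ of them. The parameter has one block $u_s\in\mathbb R^{24T}$ for each $s$. Set
$$\gamma_s=\frac\Lambda{2s}\le1,\qquad\rho_s=\frac{\sqrt s}{4\Lambda},\qquad K_{s,x}=\{u:\ |\langle\mathbf c_A,u\rangle|\le\rho_s\ \text{ for all }A\not\ni x\},$$
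$$\varphi(w;x)=\sum_s\gamma_s\,\mathrm{hub}_{\rho_s}(\mathrm{dist}(u_s,K_{s,x})).$$
Let $S_s=\{x_1,\dots,x_{T-2s}\}$. For $T-2s<t\le T-s$, let $\psi_t$ equal $\mathbf c_{S_s}/2$ in block $s$ and zero in the other blocks. These time intervals are disjoint. In all other rounds, let $\psi_t=0$.

The function $\varphi$ is convex and $1$-smooth. Its squared Lipschitz constant is at most $\sum_s(\gamma_s\rho_s)^2=\sum_s1/(64s)\le1/16$, so $Z_t\le1$. Also $F\ge F(0)=0$. So the stream lies in $\mathcal S$.

The objective $G_T+\frac\Lambda2\|w\|^2$ separates over blocks. Fix $s$, and let $N$ be the sum of the signs in its time interval. By Lemma 8.3(c), with probability at least $c$,
$$\tfrac32\Lambda\rho_s\le N/2\le2\Lambda\rho_s.$$
Let $m\le2s$ count the rounds with $x_t\notin S_s$. On this event, define
$$r=\rho_s+\frac{N/2-\Lambda\rho_s}{\Lambda+\gamma_sm}\in\big[\tfrac54\rho_s,\ 2\rho_s\big].$$
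If $x\in S_s$, the point $r\mathbf c_{S_s}$ lies in $K_{s,x}$. Otherwise its projection onto $K_{s,x}$ is $\rho_s\mathbf c_{S_s}$. The gradient of the block objective at this point is therefore
$$\big(\gamma_sm(r-\rho_s)-N/2+\Lambda r\big)\mathbf c_{S_s}=0,$$
so the point is the block minimizer. Its contribution to $F$ is at least
$$\frac12\cdot\frac{\gamma_s}2\Big(\frac{\rho_s}4\Big)^2=\frac1{2048\Lambda}.$$
Every block contributes a nonnegative amount. Summing expectations over $s$ proves the lemma. ∎

## 8 Ancillary Lemmas

**Lemma 8.1.** Let $h$ be convex and $\beta$-smooth.

(a) $\langle\nabla h(u)-\nabla h(v),u-v\rangle\ge\|\nabla h(u)-\nabla h(v)\|^2/\beta$. Consequently, $w\mapsto w-\eta\nabla h(w)$ is nonexpansive for $0<\eta\le1/\beta$.

(b) If $h\ge0$, then $\|\nabla h(u)\|^2\le2\beta h(u)$ and $h(v)\le2h(u)+\beta\|u-v\|^2$.

(c) Let $\beta=1$, $u_0=0$ and $u_{j+1}=u_j-\nabla h(u_j)$. For even $J\ge2$ and any $z$, with $g=\|\nabla h(z)\|$,
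$$\|u_J-z\|\le\|z\|+Jg,\qquad\|\nabla h(u_J)\|\le2(\|z\|/J+g).$$

*Proof.* Part (a) and the first inequality of (b) are standard [19]. The second inequality of (b) follows from the smoothness upper bound and $\langle\nabla h(u),v-u\rangle\le\|\nabla h(u)\|^2/(2\beta)+\beta\|u-v\|^2/2$.

For (c), nonexpansiveness gives $\|u_{j+1}-z\|\le\|u_j-z\|+g$, which proves the first bound. It also shows that $\|\nabla h(u_j)\|=\|u_{j+1}-u_j\|$ is nonincreasing. Smoothness and convexity give
$$h(u_{j+1})\le h(u_j)-\tfrac12\|\nabla h(u_j)\|^2\le h(z)+\tfrac12\big(\|u_j-z\|^2-\|u_{j+1}-z\|^2\big).$$
Telescoping gives $h(u_{J/2})\le h(z)+\|z\|^2/J$. Convexity gives $h(u_J)\ge h(z)-g(\|z\|+Jg)$. Hence
$$\frac J4\|\nabla h(u_J)\|^2\le h(u_{J/2})-h(u_J)\le J\big(\|z\|/J+g\big)^2.\qquad∎$$

**Lemma 8.2.** Let $n\le n'$ and let $z$ be $\mathcal F_n$-measurable. Given $\mathcal F_n$, both $(M_{n'}-M_n)(z)$ and $\nabla(M_{n'}-M_n)(z)$ have mean zero. The latter has second moment at most $\sigma^2(n'-n)$.

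*Proof.* The bound on $Z_i$ allows differentiation under the conditional expectation. So the terms $(f_i-F)(z)$ and $\nabla(f_i-F)(z)$, for $i>n$, are martingale differences. The gradient terms are orthogonal, and each has conditional second moment at most $\sigma^2$. ∎

**Lemma 8.3.** (a) For a nonempty closed convex set $K$, the function $\mathrm{hub}_r(\mathrm{dist}(\cdot,K))$ is convex, $1$-smooth and $r$-Lipschitz. Where the distance is at most $r$, its gradient at $w$ is $w-\mathrm{proj}_K(w)$.

(b) There are unit vectors $\mathbf c_A\in\mathbb R^{24T}$, $A\subset[2T]$, with $|\langle\mathbf c_A,\mathbf c_{A'}\rangle|\le1/2$ whenever $A\ne A'$.

(c) For $s\ge C$, a sum of $s$ independent uniform signs lies in $[\frac34\sqrt s,\sqrt s]$ with probability at least $c$.

*Proof.* The function in (a) is the Moreau envelope, with parameter one, of $r\,\mathrm{dist}(\cdot,K)$.

For (b), take independent normalized sign vectors. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-3T}$. There are fewer than $16^T/2$ pairs, and $16<e^3$.

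Part (c) follows from the central limit theorem. ∎
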